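\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{xspace}

\newtheorem{lemma}{Lemma}
\newtheorem{observation}[lemma]{Observation}
\newtheorem{theorem}{Theorem}

\newcommand{\strip}{\textsc{Strip Cover}\xspace}
\newcommand{\sosc}{\textsc{OnceSC}\xspace}
\newcommand{\sosclong}{\textsc{Set Once Strip Cover}\xspace}
\newcommand{\rr}{\textsc{RoundRobin}\xspace}
\newcommand{\RR}{\mathrm{RR}}

\begin{document}

\title{\bf Weigh It and Add It Up: \\
A Short Analysis of Round Robin for Strip Cover}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the \sosclong problem, battery-powered sensors on an interval must
keep that interval covered for as long as possible. Each sensor
receives one radius and one activation time, and spends energy at a
rate equal to its radius. In \strip, the radius may also change
finitely many times. Bar-Noy, Baumer, and Rawitz proved that \rr,
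which uses one sensor at a time, has approximation ratio exactly
$\frac32$ for both problems. We give a half-page proof of their
theorem. It measures coverage with one fixed weight function and bounds
the contribution of each sensor separately. We also show that the
ratio remains $\frac32$ when the sensors lie anywhere in the plane,
provided that their radii are not capped.
\end{abstract}

\medskip
\noindent
\textbf{Keywords}: strip cover, barrier coverage, network lifetime,
round robin, weight functions.


\section{Introduction}

Imagine a line segment that is watched by $n$ stationary sensors. A
sensor sees farther when its radius is larger, but its battery then
runs out sooner. A scheduler must choose the radii, and decide when
each sensor works, so as to postpone the first moment at which part of
the segment goes unwatched.

More precisely, sensor $i$ sits at $x_i \in [0,1]$ and holds a charge
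$b_i \geq 0$. With radius $\rho_i>0$, it can watch
$[x_i-\rho_i,x_i+\rho_i]$ for $b_i/\rho_i$ time units. The objective is
the \emph{lifetime}, which is the time until coverage of $[0,1]$ first
fails.

\paragraph*{Motivation.}
The problem models the monitoring of a barrier, such as a border or a
pipeline. The most obvious schedule, \rr, lets one sensor watch the
whole barrier until its battery is empty and then moves on to the next.
A one-line area count shows that this loses at most a factor of $2$.
The true factor is $\frac32$, but the known proof takes several pages.
Our aim is to obtain the true factor from an area count as well.

\paragraph*{Models.}
We use two models from~\cite{BBR}. In \sosclong (\sosc), an activated
sensor keeps its radius until it dies. In \strip, the scheduler may
revise each radius finitely many times. Since \rr obeys the rules of
the first model, comparing it with every schedule of the second settles
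both at once.

\paragraph*{Related work.}
Scheduling with prescribed radii was studied by Buchsbaum et
al.~\cite{BEJVY}, and Gibson and Varadarajan~\cite{GV} approximated it
within a constant factor. Bar-Noy and Baumer~\cite{BB} introduced
\strip, with unit batteries, and placed the ratio of \rr between
$\frac32$ and $1.82$. Bar-Noy, Baumer, and Rawitz~\cite{BBR} introduced
\sosc and proved it NP-hard. Poss and Rawitz~\cite{PR} later proved
strong NP-hardness.

The theorem that we reprove is the tight bound of $\frac32$
in~\cite[Theorems~2 and~3]{BBR}. The argument given there is the only
earlier one that we know of. It cuts a schedule into time strips,
prunes each strip, and splits the remaining sensors into unit-battery
sensors. It then determines the optimum of the new instance, moves the
sensors until they are equally spaced, and finishes with a calculation
whose cases depend on the parity of the number of sensors and on the
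position of the outermost one.

Our tools are standard. Bounding the cost of a cover from below by
weighting the points to be covered is weak linear programming duality
(see, e.g., Lov\'asz~\cite{Lovasz}). Dhawan et al.~\cite{DVZLP}, among
others, have applied linear programming to sensor lifetime with
adjustable ranges. Bounding the mean of a concave function by its value
at the midpoint is half of the Hermite--Hadamard inequality. The
unweighted area count appears in~\cite[Observation~1]{BBR}, and the
convexity of $z \mapsto 1/z$ and of $u \mapsto \max\{u,1-u\}$, which
underlies our weight, is also exploited in~\cite[Lemmas~3 and~6]{BBR}.

\paragraph*{Our results.}
We give a direct proof that \rr is a $\frac32$-approximation for \sosc
and \strip, for arbitrary batteries and arbitrary locations in $[0,1]$
(Section~\ref{sec:rr}). The new ingredient is the weight
$1-|u-\frac12|$ on $[0,1]$. The weighted space-time area that a sensor
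can cover is at most $\frac98$ times the length of its turn in \rr,
while a lifetime of $T$ requires weighted area $\frac34 T$. The proof
modifies neither the instance nor the schedule, and it invokes no
earlier result. In Section~\ref{sec:plane} we extend the guarantee to
sensors in the plane, with uncapped radii, that cover a segment. This
variant was proposed in~\cite{BBR}.


\section{Preliminaries}

\paragraph*{Problems.}
Write $U=[0,1]$. An instance is a pair $(x,b)$ with $x \in U^n$ and
$b \in [0,\infty)^n$. A \strip \emph{schedule} gives each sensor $i$ a
function $\rho_i(t) \geq 0$, piecewise constant with finitely many
pieces, such that
\begin{equation}
\label{eq:battery}
\int_0^\infty \rho_i(t)\,dt \leq b_i ~.
\end{equation}
The \emph{range} of sensor $i$ at time $t$ is
$[x_i-\rho_i(t),x_i+\rho_i(t)]$. The \emph{lifetime} of the schedule is
the largest $T$ such that the ranges cover $U$ at every time
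$t \in [0,T)$. An \sosc schedule is the special case in which each
sensor that is used has a constant radius $\rho_i>0$ during one time
interval $[\tau_i,\tau_i+b_i/\rho_i]$, and radius $0$ at all other
times.

\paragraph*{Round Robin.}
A sensor at $u \in U$ needs radius
\[
r(u) = \max\{u,1-u\} = \tfrac12 + \left|u-\tfrac12\right|
\]
to cover $U$ alone. \rr gives sensor $i$ the radius $r_i=r(x_i)$ and
runs the sensors one after another. This is an \sosc schedule, with
lifetime
\[
\RR(x,b) = \sum_{i=1}^n \frac{b_i}{r_i} ~.
\]
Its \emph{approximation ratio} is the supremum of the optimal lifetime
divided by $\RR(x,b)$, over all instances with $b \neq 0$. We recall
the known lower bound.

\begin{observation}[\cite{BB}]
\label{obs:lower}
In both models, \rr has approximation ratio no smaller than $\frac32$.
\end{observation}
\begin{proof}
Take $x=(\frac14,\frac34)$ and $b=(1,1)$. Running both sensors together
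with radius $\frac14$ gives lifetime $4$, whereas $\RR(x,b)=\frac83$.
\end{proof}


\section{Round Robin}
\label{sec:rr}

We now prove the matching upper bound. We first bound the weight of a
single range, and then add up over sensors and over time.

\subsection{Weighing a Range}

Define
\[
w(u) =
\begin{cases}
\frac32 - r(u) = 1-\left|u-\frac12\right| & u \in U, \\[2pt]
0 & u \notin U.
\end{cases}
\]
On $U$, the function $w$ is concave, takes values in $[\frac12,1]$, and
has integral $\frac34$. The \emph{weight} of an interval is the
integral of $w$ over it.

\begin{lemma}
\label{lemma:weight}
For every $y \in U$ and every $\rho \geq 0$,
\[
\int_{y-\rho}^{y+\rho} w(u)\,du
~\leq~ 2\rho\, w(y)
~\leq~ \frac98 \cdot \frac{\rho}{r(y)} ~.
\]
\end{lemma}
\begin{proof}
For every $s \geq 0$ we have
\[
w(y-s)+w(y+s) \leq 2w(y) ~.
\]
Indeed, if both points $y \pm s$ lie in $U$, this is concavity.
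Otherwise, one term on the left is $0$ and the other is at most
$1 \leq 2w(y)$. Integrating over $s \in [0,\rho]$ gives the first
inequality. For the second, the numbers $w(y)$ and $r(y)$ have sum
$\frac32$, so their product is at most $(\frac34)^2=\frac{9}{16}$.
\end{proof}

\subsection{Adding It All Up}

\begin{theorem}[Bar-Noy, Baumer, and Rawitz~\cite{BBR}]
\label{thm:main}
Every \strip schedule for $(x,b)$ has lifetime at most
$\frac32 \RR(x,b)$. Consequently, the approximation ratio of \rr is
exactly $\frac32$ for both \sosc and \strip.
\end{theorem}
\begin{proof}
Consider a schedule with lifetime $T$. At each time $t \in [0,T)$ the
ranges cover $U$, so their weights add up to at least the weight of
$U$. By Lemma~\ref{lemma:weight},
\[
\frac34 ~\leq~ \frac98 \sum_{i=1}^n \frac{\rho_i(t)}{r_i} ~.
\]
Integrating over $t \in [0,T)$ and using~\eqref{eq:battery}, we get
\[
\frac34\, T
~\leq~ \frac98 \sum_{i=1}^n \frac{b_i}{r_i}
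~=~ \frac98\, \RR(x,b) ~,
\]
that is, $T \leq \frac32 \RR(x,b)$. This applies in particular to \sosc
schedules, and Observation~\ref{obs:lower} shows that it is tight in
both models.
\end{proof}


\section{Sensors in the Plane}
\label{sec:plane}

The same lemma handles sensors that are off the line. Identify $U$ with
$[0,1]\times\{0\}$, and place sensor $i$ at any point
$p_i \in \mathbb{R}^2$. Its range at time $t$ is now the closed disk of
radius $\rho_i(t)$ about $p_i$. All nonnegative radii are allowed, and
the battery constraint is still~\eqref{eq:battery}. \rr uses the radii
$R_i=\max_{u \in U}\|p_i-u\|$, and has lifetime $\sum_i b_i/R_i$.

\begin{theorem}
For sensors in the plane with uncapped radii that must cover the
segment $U$, the approximation ratio of \rr is exactly $\frac32$ in
both models.
\end{theorem}
\begin{proof}
We claim that a disk of radius $\rho$ about $p_i$ meets $U$ in a set of
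weight at most $\frac98 \cdot \rho/R_i$. If that set has positive
weight, it is a segment $[y-h,y+h] \subseteq U$ with $0<h\leq\rho$.
Every point of $U$ is within distance $g=r(y)-h \geq 0$ of this
segment, so $R_i \leq \rho+g$. Hence
\[
\frac{h}{r(y)}
= \frac{h}{h+g}
\leq \frac{\rho}{\rho+g}
\leq \frac{\rho}{R_i} ~,
\]
and the claim follows by applying Lemma~\ref{lemma:weight} to
$[y-h,y+h]$. The proof of Theorem~\ref{thm:main} now goes through with
$R_i$ in place of $r_i$. The instance in Observation~\ref{obs:lower}
still gives the lower bound.
\end{proof}


\section{Discussion and Open Problems}

The tight guarantee for \rr is an area bound, once area is suitably
weighted. The weight can be read off from the worst instance. A unit of
charge at $u$ is worth $1/r(u)$ time units to \rr, and both sensors in
Observation~\ref{obs:lower} have $r=\frac34$. The tangent to $1/r$ at
$r=\frac34$ is $\frac{16}{9}(\frac32-r)$, which is $w$ up to scale.

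Our argument concerns only \rr, and does not address how well other
algorithms can do. It also relies on the covered region being a
segment. Bar-Noy, Baumer, and Rawitz~\cite{BBR} suggested a second
planar variant, in which sensors on a line cover a two-dimensional
region. We do not know whether a fixed weight function gives a tight
analysis there.


\end{document}
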